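# NN-Descent Succeeds on Worst-Case Data of Low Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

NN-Descent builds a nearest neighbor graph by giving each of $n$ points a random list of $K$ others, and then repeatedly comparing each point with the neighbors of its neighbors. Its inventors argued heuristically that it should work on any data of bounded expansion constant. We prove that it does when $K=n^{2/\log_2\log_2 n}$. On every such input it finds exact nearest neighbors in $\lceil\log_K n\rceil$ rounds, with $n^{1+o(1)}$ distance evaluations.

For the forward version of the algorithm, which does not use reverse neighbors, our guarantee is local and sharp. It holds at a point $x$ as soon as the balls centered at $x$ grow slowly, whatever the rest of the data looks like. In particular it covers almost all points of any set of low doubling dimension and moderate spread. For this version, the list size from which success is guaranteed is $n^{(1+o(1))/\log_2\log_2 n}$.

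## 1 Introduction

We give worst-case guarantees for NN-Descent, the method of Dong, Charikar and Li [1] for constructing nearest neighbor graphs. These graphs are the input to many procedures in clustering and manifold learning, and computing them by brute force takes quadratic time. NN-Descent needs only distance comparisons and is fast in practice. It is, for instance, the first stage of UMAP [2].

The explanation offered in [1] is that data often has a small *expansion constant* [3]: doubling the radius of a ball multiplies the number of points in it by a bounded factor. If the current lists were independent uniform samples from balls, the next lists would then lie in much smaller balls. However, the lists are independent only at the start, and the argument has remained a heuristic (see e.g. the account in [4]).

The closest rigorous work is by Baron and Darling [5]. They show that the method can need quadratic work in a general metric space, and that it succeeds when all points agree on one ranking of the data. They also prove an $O(n\log n)$ bound on a homogeneous Poisson process, but for a different algorithm in which range queries replace the selection of the $K$ best candidates. They leave the analysis of NN-Descent open even for random points on a circle, and conjecture that $\lceil 2\log_K n\rceil$ rounds suffice whenever it works.

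We make three contributions. Logarithms are to base 2 throughout.

First, we analyze the forward version of the algorithm. For $K=n^{(1+\varepsilon)/\log\log n}$, every point at which the expansion is bounded finds its exact nearest neighbors in $\lceil\log_K n\rceil$ rounds. Nothing is assumed about the other points. Second, we show that the exponent $1/\log\log n$ is optimal, including its leading constant. Third, we treat the full algorithm of [1], with reverse neighbors, on every input of bounded expansion constant. To our knowledge this is the first subquadratic guarantee for NN-Descent in the setting for which it was proposed. It also confirms the conjectured bound on the number of rounds for these inputs and list sizes.

### 1.1 Discussion

Data structures designed for bounded expansion have better guarantees than ours [3, 6]. The question here is whether the unmodified local search works.

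The difficulty is that the algorithm forgets. When a point finds $K$ close candidates it drops its longer links, and those links may have been the only way for two other points to meet. Fast progress at one place can therefore cause failure at another.

Our analysis bounds progress from above before bounding it from below. We show that in round $t$ no point has many candidates among its nearest $m_t$ neighbors, for some $m_t$ slightly below $n/K^t$. All such candidates are then kept. It remains to find one path in the *initial* random graph that joins $x$ to its neighbor and visits the balls around $x$ in a prescribed pattern. Each round shortcuts every other vertex of this path, until a single arc is left.

Comparing the algorithm to a process with deterministic cutoffs is close in spirit to the range queries of [5]. The binary structure of the paths recalls Wagner's generalized birthday algorithm and its second moment analysis [7, 8].

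## 2 Setup

Let $(X,\rho)$ be a metric space with $n$ points, and let $B(x,r)$ denote a closed ball in $X$. Each $x$ orders the other points by distance, with ties broken in any fixed way. We write $\operatorname{rank}_x(y)$ for the position of $y$ in this order. The set $X_m(x)$ consists of $x$ and its $m-1$ nearest neighbors. The data is fixed, and probabilities refer to the initialization.

### 2.1 The algorithm

Fix a list size $K$ with $K^2\le n$, and put
$$\tau=\log_K n .$$
Each $x$ starts with an independent, uniformly random $K$-subset $N_0(x)$ of $X\setminus\{x\}$. In round $t\ge1$ it receives a set of candidates $C_t(x)$, and its new list $N_t(x)$ consists of the $K$ candidates of smallest rank.

In **forward descent**,
$$C_t(x)=\Big(N_{t-1}(x)\cup\bigcup_{z\in N_{t-1}(x)}N_{t-1}(z)\Big)\setminus\{x\}.$$
These are the friend list requests of [5], made simultaneously. A round costs at most $nK^2$ new distance evaluations.

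Let $G_t$ be the undirected graph that joins each $x$ to the members of $N_t(x)$. In **descent with reverse neighbors**, $C_t(x)$ contains the forward candidates together with any subset of the other points within two steps of $x$ in $G_{t-1}$. The subset may be chosen adaptively. This covers the basic algorithm of [1], and any rule for truncating its reverse lists.

### 2.2 Local expansion

**Definition 1.** For an integer $k\ge1$, the **expansion at $x$** is
$$c_k(x)=\sup_{r>0}\frac{|B(x,2r)|}{\max\{|B(x,r)|,\,k\}}.$$

The usual expansion constant is $\max_x c_1(x)$. The parameter $k$ discounts balls with very few points, and $\log c_k(x)$ plays the role of a dimension at $x$.

For random data, $c_k(x)$ is controlled by the pointwise doubling behavior of the distribution, a notion used for regression in [9]. Suppose $X$ is an i.i.d. sample from a non-atomic $\mu$, with empirical measure $\mu_n$, and balls have VC dimension $V$. Let $\alpha=(V\ln 2n+\ln(8/\delta))/n$. By [9, Lemma 1], with probability at least $1-\delta$ every ball satisfies
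$$\mu_n(B)\le3\max\{\mu(B),\alpha\}\quad\text{and}\quad\mu(B)\le3\max\{\mu_n(B),\alpha\}.$$
Hence for $k\ge n\alpha$ we have $c_k(x)\le 9\sup_r\mu(B(x,2r))/\mu(B(x,r))$ at every sample point, the balls here being those of the ambient space.

## 3 Overview of results

### 3.1 A local guarantee for forward descent

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $c\ge2$ and $(k+1)c^3\le K$, and suppose*
$$\log K\ge C\,2^{\tau}\log c .$$
*Run forward descent for $\lceil\tau\rceil$ rounds on any $n$-point metric space. With probability at least $1-1/n$, every $x$ with $c_k(x)\le c$ has its $k$ nearest neighbors in its list.*

For fixed $c$ and $\varepsilon>0$, the condition holds for large $n$ whenever $K\ge n^{(1+\varepsilon)/\log\log n}$. The number of rounds is optimal up to an additive constant. Indeed, by Lemma 5 below, after $t\le\tau-2$ rounds a given neighbor has been found with probability at most $2/K$.

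A single outlier can make the global expansion constant as large as $n$. Because Theorem 1 is local, it extends to a more robust notion of dimension. Recall that $X$ has *doubling dimension* at most $d$ if each ball is covered by $2^d$ balls of half its radius. Every subset of $\mathbb R^D$ has doubling dimension $O(D)$. The *spread* $\Phi$ is the ratio of the largest to the smallest distance between distinct points.

**Corollary 1.** *Let $n$ be large and $K=\lceil n^{2/\log\log n}\rceil$. Suppose $d+\log\log(2\Phi)\le(\log n)^{0.4}$. With probability at least $1-1/n$, forward descent finds the $\lfloor\sqrt K\rfloor$ nearest neighbors of all but a fraction $2^{-(\log n)^{0.4}}$ of the points, using $n^{1+o(1)}$ distance evaluations.*

### 3.2 The threshold for the list size

The factor $2^\tau$ in Theorem 1 is necessary, even if the expansion is bounded at every point.

**Theorem 2.** *There are absolute constants $c_0,n_0$ with the following property. Let $n\ge n_0$ and $K\ge(\log n)^{20}$, and suppose*
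$$\log K\le2^\tau .$$
*There is an $n$-point subset of a Euclidean space, with expansion constant at most $c_0$, that contains a point $x^*$ at which forward descent fails. With probability at least $0.9$, the list of $x^*$ never contains any of its $K$ nearest neighbors.*

For constant $c\ge c_0$, the two theorems locate the critical value of $\tau$ at $\log\log n-\log\log\log n+O(1)$. The critical list size is therefore $n^{(1+o(1))/\log\log n}$.

### 3.3 Descent with reverse neighbors

Additional candidates can push useful links out of a list, so Theorem 1 does not transfer automatically to the full algorithm. We obtain its conclusion under the global assumption made in [1].

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $c\ge2$ and $(k+1)c^3\le K$. Suppose that $c_k(x)\le c$ for all $x$, and that*
$$\log K\ge C\,3^\tau\log c .$$
*Run descent with reverse neighbors for $\lceil\tau\rceil$ rounds. With probability at least $1-1/n$, every point has its $k$ nearest neighbors in its list, and at most $nK^4$ distances are evaluated.*

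For example, $K=\lceil n^{2/\log\log n}\rceil$ suffices for large $n$ whenever $\log c\le(\log n)^{0.2}$.

## 4 Analysis

Throughout, $K$ exceeds a large absolute constant and $K\ge(\log n)^{20}$. In Theorems 1 and 3 this holds for large $C$, because $\log n=\tau\log K\le\log K\cdot\log\log K$. Put
$$p=\frac{K}{n-1},\qquad \xi=\exp(-K^{0.1})\le n^{-4}.$$
We view $N_t$ and $C_t$ as directed graphs, and an undirected graph as a symmetric directed graph.

A **filter** is a deterministic sequence $E_0,E_1,\dots$ of undirected loopless graphs on $X$. Given a directed graph $H_0$, let $H_{t+1}$ consist of the arcs $(x,y)$, $x\ne y$, such that $y$ is reached from $x$ in one or two steps in $H_t\cap E_t$. This process imitates the algorithm, with $E_t$ deciding which candidates are kept.

For a symmetric function $w\ge0$ on pairs of distinct points, write
$$w(x,A)=\sum_{y\in A\setminus\{x\}}w(x,y),\qquad (\mathcal S_tw)(x,y)=\sum_{z\in E_t(x)\cap E_t(y)}w(x,z)\,w(z,y).$$
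We need two facts about the filtered process. Both are proved in the appendix.

**Lemma 1 (Few arcs).** *Let $2^T\le\log K$. Either let $H_0=N_0$ and $w_0\ge p$, or let $H_0=G_0$ and $w_0\ge2p$. Suppose that*
$$w_{t+1}\ge\mathcal S_tw_t+K^{1/3}\|w_t\|_\infty\qquad(t<T).$$
*The following hold for each $t\le T$.*

*(a) A given oriented tree with at most $\lceil K^{1/4}\rceil$ arcs lies in $H_t$ with probability at most the product of $w_t$ over its arcs.*

*(b) If $a\ge K$ and $w_t(x,A)\le a/4$, then $|H_t(x)\cap A|<a$ with probability at least $1-\xi$.*

**Lemma 2 (Many arcs).** *Let $H_0=N_0$, and let $E_s$ have maximum degree at most $M_s$ for $0\le s\le t$. Define*
$$q_0\equiv p,\quad q_{s+1}=\mathcal S_sq_s,\qquad u_0=p,\quad u_{s+1}=M_su_s^2,$$
*so that $q_s\le u_s$. Suppose that, for some $\lambda\ge1$,*
$$(3\lambda)^{2^t}\le K^{0.01},\qquad M_s\ge K^{0.3}\ \ (s\le t),\qquad M_{s+1}u_s\le\lambda^{2^s}\ \ (s<t).\tag{1}$$

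*(a) Let $x\neq y$. If $q_{t+1}(x,y)\ge u_{t+1}/2$ and $\min\{u_{t+1},M_tu_t\}\ge K^{1/4}$, then $(x,y)\in H_{t+1}$ with probability at least $1-\xi$.*

*(b) Let $x\notin A$. Suppose $q_{t+1}(x,A)\ge4K$, $\;|A|u_{t+1}\le K^{1.02}$, $\;u_{t+1}\le K^{-1/4}$, and $M_su_s\ge K^{0.98}$ for all $s\le t$. Then $|H_{t+1}(x)\cap A|\ge K$ with probability at least $1-\xi$.*

### 4.1 A local guarantee for forward descent

The geometry enters through one observation: points that are close to $x$ in rank are also close to each other in rank.

**Lemma 3.** *If $c_k(x)\le c$ and $k<m\le n$, then $\operatorname{rank}_z(z')\le c^3m$ for all distinct $z,z'\in X_m(x)$.*

*Proof.* Let $r>0$ be the largest distance from $x$ to a point of $X_m(x)$. Then $B(x,r/2)\subseteq X_m(x)$, and three doublings give $|B(x,4r)|\le c^3m$. A point that $z$ ranks no later than $z'$ is within $2r$ of $z$, and hence lies in $B(x,3r)$. ∎

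We now fix a schedule that serves for both Theorem 1 and Theorem 3. Put
$$g_t=K^{t+1}/n,$$
which is the nominal probability that a given nearby point is a candidate in round $t$. Let $T$ be the least integer with $g_T\ge K^{-1/3}$. Since $g_0\le1/K$, we have $T\ge1$ and $g_T<K^{2/3}$. It follows that $T+1\le\lceil\tau\rceil$.

Suppose we are given numbers $\Lambda_t$ and $\ell_t$ with
$$\ell_1\ge1,\qquad \Lambda_t\ge c^3,\quad \ell_{t+1}=2\Lambda_t\ell_t^2\ \ (1\le t\le T),\qquad \ell_{T+1}\le K^{0.001}.\tag{2}$$
For $1\le t<T$, define
$$m_t=\Big\lfloor\frac{K}{\Lambda_tg_t}\Big\rfloor,\qquad J_t=\Big\lceil\frac{6K\ell_t}{g_t}\Big\rceil .$$
Call round $t$ **safe** if every point keeps all of its candidates of rank at most $c^3m_t$.

**Lemma 4 (Progress).** *Assume (2) and $(k+1)c^3\le K$. With probability at least $1-2n^2\xi$, the following hold for either version of the algorithm and every $x$ with $c_k(x)\le c$.*

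*(i) If $1\le t<T$ and rounds $1,\dots,t-1$ are safe, then all members of $N_t(x)$ have rank less than $J_t$.*

*(ii) If rounds $1,\dots,T-1$ are safe, then the list of $x$ contains its $k$ nearest neighbors from round $T+1$ on.*

*Proof.* Put $m_0=n$ and $m_T=\lfloor K/(\Lambda_T\max\{1,g_T\})\rfloor$. By (2),
$$m_0\ge m_1\ge\dots\ge m_{T-1}\ge K,\qquad K^{0.3}\le m_T\le K/c^3 .$$
Fix $x$ and one of its $k$ nearest neighbors $y$. Let $Y_t=X_{m_t}(x)$ for $t<T$. Let $Y_T$ be a subset of $X_{\lfloor K/c^3\rfloor}(x)$ of size $m_T$ that contains $x$ and $y$. These sets are nested. Take $E_t$ to be the complete graph on $Y_t$, and take $H_0=N_0$.

*Comparison with the algorithm.* By Lemma 3, a safe round $t<T$ keeps every candidate arc inside $Y_t$. Round $T$ always keeps the candidate arcs inside $Y_T$, since they have rank at most $K$. By induction, $H_t\subseteq C_t$ under the hypothesis of (i), and $H_{T+1}\subseteq C_{T+1}$ under the hypothesis of (ii).

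*Parameters.* We apply Lemma 2 with $M_t=m_t$ and $\lambda=1$. We have $u_0\le2g_0$ and $g_1\le u_1\le2g_1$. Induction using (2) gives
$$g_t/\ell_t\le u_t\le2g_t\qquad(1\le t\le T).$$
Hence $m_{t+1}u_t\le1$ and $m_tu_t\ge K^{0.999}$ for $t<T$. Also $\ell_{T+1}\ge2^{2^T}$, so $3^{2^T}\le K^{0.01}$. This verifies (1).

On distinct points of $Y_t$ the function $q_{t+1}$ is constant, and these constants obey $q_{t+1}=(m_t-2)q_t^2$. Therefore
$$q_{t+1}\ge(1-2K^{-0.3})^{2^{t+1}}u_{t+1}\ge0.99\,u_{t+1}.$$

*Part (i).* Since $J_t\le m_{t-1}$, the set $A=X_{J_t}(x)\setminus\{x\}$ lies in $Y_{t-1}$. It satisfies $q_t(x,A)\ge4K$ and $|A|u_t\le12K\ell_t$. Moreover $u_t\le2K^{-1/3}$. By Lemma 2(b), $x$ has at least $K$ candidates in $A$.

*Part (ii).* We have
$$m_Tu_T\ge\frac{K\min\{1,g_T\}}{2\Lambda_T\ell_T}\ge K^{0.66},\qquad u_{T+1}\ge K^{0.66}\,\frac{g_T}{\ell_T}\ge K^{1/4}.$$
By Lemma 2(a), $y\in C_{T+1}(x)$. Since $y$ has rank at most $K$, it is kept forever.

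We have used at most $T+k\le 2n$ events for each $x$, and a union bound finishes the proof. ∎

For forward descent, safety needs no geometry. The list of a point depends on only a small part of the initial randomness.

**Lemma 5 (Speed limit).** *In forward descent, for all $x,y\in X$, $A\subseteq X$ and $t\ge1$,*
$$\mathbb P\big(y\in C_t(x)\big)\le(K+1)^tp,\qquad \mathbb E\,2^{|C_t(x)\cap A|}\le\exp\big((K+1)^tp|A|\big).$$

*Proof.* To compute $C_t(x)$ and $N_t(x)$, first compute $N_{t-1}(x)$, and then compute $N_{t-1}(z)$ for each of its $K$ members $z$. By induction, this inspects at most $(K+1)^t$ initial lists, and every candidate belongs to one of them.

The next list to inspect is determined by those already seen. So, conditionally on the past, a list inspected for the first time is still uniform. It contains a given set $S$ with probability at most $p^{|S|}$. Taking $S=\{y\}$ gives the first bound.

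If $Z$ counts the members of such a list that lie in $A$, then summing over $S\subseteq A$ bounds the conditional expectation of $2^Z$ by $(1+p)^{|A|}$. Multiplying over the inspected lists gives the second bound. ∎

*Proof of Theorem 1.* Take $\Lambda_t=8c^3$ and $\ell_1=1$. Then $\ell_{T+1}\le(16c^3)^{2^T}\le c^{7\cdot2^\tau}$, so (2) holds when $C$ is large.

Fix $1\le t<T$ and any $z\in X$. Let $A$ be the set of points to which $z$ gives rank at most $c^3m_t$. Since $(K+1)^tp\le2g_t$, we have $(K+1)^tp|A|\le K/4$. Lemma 5 and Markov's inequality give
$$\mathbb P\big(|C_t(z)\cap A|\ge K\big)\le e^{K/4}2^{-K}\le\xi .$$
Outside this event, $z$ keeps all its candidates in $A$. So rounds $1,\dots,T-1$ are all safe with probability at least $1-n^2\xi$, and Lemma 4(ii) applies. ∎

*Proof of Corollary 1.* We bound the average expansion by a standard covering argument. Scale the smallest distance to $1$. Then
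$$c_1(x)\le\sum_{j=-1}^{\lfloor\log\Phi\rfloor}\frac{|B(x,2^{j+2})|}{|B(x,2^j)|}.$$
For each $r>0$,
$$\sum_x\frac{|B(x,4r)|}{|B(x,r)|}=\sum_y\ \sum_{x\in B(y,4r)}\frac1{|B(x,r)|}\le8^dn,$$
because $B(y,4r)$ is covered by $8^d$ balls of radius $r/2$, and each contributes at most $1$ to the inner sum. So the average of $c_1(x)$ is at most $8^d(\log\Phi+2)\le2^{3(\log n)^{0.4}+1}$.

Take $\log c=(\log n)^{0.45}$ and $k=\lfloor\sqrt K\rfloor$. Since $2^\tau\le\sqrt{\log n}$, Theorem 1 applies for large $n$. Markov's inequality gives the stated bound on the fraction of points with $c_1(x)>c$. ∎

### 4.2 The threshold for the list size

Theorem 2 is proved in the appendix. The recursion in (2) squares the loss in density at every round, and we build an input on which this squaring really occurs.

The input is a nested sequence of cores around $x^*$, one for each round. Each core is surrounded by a shell, and next to the shell lie a relay cluster and a decoy cluster. The decoy absorbs the spare places in the lists and never points back. The relay introduces the points of the core to one another, except for those that will form the next shell.

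These excluded points meet the rest of the core mainly through the current shell. Such a meeting uses two links between the core and the current shell, and those links were made scarce in the previous round in the same way. Their relative density is therefore squared at every round. After about $\log\log K$ rounds, $x^*$ has no link to its own shell and its list is trapped in a decoy.

### 4.3 Descent with reverse neighbors

The proof of Lemma 5 does not apply here, since the reverse neighbors of $x$ are decided by other points. We instead prove safety and progress together, by induction on the rounds.

*Proof of Theorem 3.* Take $\ell_1=10$ and $\Lambda_t=4c^3\ell_t$, so that $\ell_{t+1}=8c^3\ell_t^3$. Then $\ell_{T+1}\le(30c^2)^{3^T}\le c^{7\cdot3^\tau}$, and (2) holds when $C$ is large.

*An enclosing process.* Let $E_0$ be complete. For $1\le t<T$, let $E_t$ join $x$ and $y$ if one of them gives the other a rank less than $J_t$. If $\operatorname{rank}_y(x)<J_t$, then Lemma 3 applied at $y$ gives $\operatorname{rank}_x(y)\le c^3J_t$. So $E_t$ has maximum degree at most $c^3J_t\le7c^3K\ell_t/g_t$.

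Start the filtered process from $H_0=G_0$. The constant weights $w_0=3g_0$ and $w_t=\ell_tg_t$ satisfy the hypothesis of Lemma 1, because
$$9ng_0^2+3K^{1/3}g_0\le10g_1,\qquad 7c^3K\ell_t^3g_t+K^{1/3}\ell_tg_t\le\ell_{t+1}g_{t+1}.$$
We also have $c^3m_tw_t\le K/4$ and $w_t(x,E_t(x))\le K^2/4$. By Lemma 1(b), with probability at least $1-2n^2\xi$, the following hold for every $x$:

- for $1\le t<T$, the set $H_t(x)$ contains fewer than $K$ points of rank at most $c^3m_t$;
- for $0\le t<T$, we have $|H_t(x)\cap E_t(x)|<K^2$.

Assume these events and the event of Lemma 4.

*Correctness.* We show by induction that $G_t\subseteq H_t\cap E_t$ for $0\le t<T$, and that rounds $1,\dots,t$ are safe. This is clear for $t=0$. Suppose it holds for $t-1$. Then $C_t\subseteq H_t$, so round $t$ is safe by the first event above. Lemma 4(i) gives $N_t\subseteq E_t$. Since $H_t$ and $E_t$ are symmetric, $G_t\subseteq H_t\cap E_t$.

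Lemma 4(ii) now shows that every point finds its $k$ nearest neighbors.

*Cost.* Round $t+1$ evaluates at most $\sum_z\deg_{G_t}(z)^2\le2nK\max_z\deg_{G_t}(z)$ distances. For $t<T$ the maximum degree is below $K^2$.

Lists only improve, so $G_t\subseteq E_{T-1}$ for all $t\ge T$. Since $g_{T-1}\ge K^{-4/3}$, the graph $E_{T-1}$ has maximum degree at most $K^{2.4}$. (If $T=1$, use $n=K/g_0\le K^{7/3}$.) The total cost is at most $nK+2\lceil\tau\rceil nK^{3.4}\le nK^4$. ∎

## 5 Final remark

Our results are asymptotic, the constants are not optimized, and the lists are much longer than those used in practice. Theorem 2 shows that, for forward descent, bounded expansion alone cannot justify list sizes between $(\log n)^{20}$ and $n^{1/\log\log n}$. It does not address still shorter lists.

Two questions about reverse neighbors remain. We do not know whether $3^\tau$ can be replaced by $2^\tau$ in Theorem 3, or whether Corollary 1 holds for that version of the algorithm.

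## References

[1] W. Dong, M. Charikar and K. Li. Efficient $k$-nearest neighbor graph construction for generic similarity measures. *WWW*, 2011.

[2] L. McInnes, J. Healy and J. Melville. UMAP: Uniform manifold approximation and projection for dimension reduction. arXiv:1802.03426, 2018.

[3] D. Karger and M. Ruhl. Finding nearest neighbors in growth-restricted metrics. *STOC*, 2002.

[4] T. P. Peixoto. Scalable network reconstruction in subquadratic time. arXiv:2401.01404, 2024.

[5] J. D. Baron and R. W. R. Darling. $K$-nearest neighbor approximation via the friend-of-a-friend principle. arXiv:1908.07645, 2019.

[6] A. Beygelzimer, S. Kakade and J. Langford. Cover trees for nearest neighbor. *ICML*, 2006.

[7] D. Wagner. A generalized birthday problem. *CRYPTO*, 2002.

[8] L. Minder and A. Sinclair. The extended $k$-tree algorithm. *SODA*, 2009.

[9] S. Kpotufe. $k$-NN regression adapts to local intrinsic dimension. *NIPS*, 2011.

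[10] S. Janson, T. Łuczak and A. Ruciński. *Random Graphs*. Wiley, 2000.

# Appendix

## A Proof of Lemma 1

Let $s=\lceil K^{1/4}\rceil$. We prove (a) for all oriented trees with at most $2^{T-t}s$ arcs, by induction on $t$. Any $j$ given arcs lie in $N_0$ with probability at most $p^j$. A union bound over orientations gives $(2p)^j$ for a tree in $G_0$. This is the case $t=0$.

Let $S$ be an oriented tree with $j\le2^{T-t-1}s$ arcs. Choose a root and list the edges as $a_1b_1,\dots,a_jb_j$, where each $a_i$ is the root or one of $b_1,\dots,b_{i-1}$.

Suppose $S\subseteq H_{t+1}$. The arc between $a_i$ and $b_i$ is witnessed by a path of length one or two in $H_t\cap E_t$, running in the same direction. Let $z_i$ be its middle vertex, with $z_i=a_i$ for a path of length one. We grow a tree $S'\subseteq H_t$ from the root. Step $i$ is of one of four kinds.

1. If $b_i$ is already in $S'$, do nothing.
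2. If $b_i$ is not in $S'$ but $z_i$ is, add the arc between $z_i$ and $b_i$.
3. If neither is in $S'$ and $z_i$ is a vertex of $S$, add both arcs of the witness.
4. If neither is in $S'$ and $z_i$ is not a vertex of $S$, add both arcs of the witness.

Record $z_i$ at every step that is not of kind 1. The record determines $S'$, which has at most $2j$ arcs. By induction, $\mathbb P(S\subseteq H_{t+1})$ is at most the sum of $\prod_{e\in S'}w_t(e)$ over all possible records.

A step of kind 3 adds a vertex $z_i=b_{i'}$ with $i'>i$, and thereby makes step $i'$ of kind 1. Every step of kind 1 arises exactly once in this way. Charge one of the two added arcs to step $i$ and the other to step $i'$.

Now each step of kind 1, 2 or 3 carries a factor of at most $\|w_t\|_\infty$. Given the earlier record, there are at most $2j+1\le K^{1/3}$ ways to make such a step. The factors for the possible steps of kind 4 sum to at most $(\mathcal S_tw_t)(a_i,b_i)$. Summing over records one step at a time gives
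$$\mathbb P(S\subseteq H_{t+1})\le\prod_{i=1}^j\Big((\mathcal S_tw_t)(a_i,b_i)+K^{1/3}\|w_t\|_\infty\Big)\le\prod_{i=1}^jw_{t+1}(a_i,b_i).$$

For (b), let $Z=|H_t(x)\cap A|$. Applying (a) to stars gives $\mathbb E[Z(Z-1)\cdots(Z-s+1)]\le(a/4)^s$. Hence
$$\mathbb P(Z\ge a)\le\Big(\frac{a/4}{a-s}\Big)^s\le3^{-s}\le\xi .\qquad∎$$

## B Proof of Lemma 2

We use two standard inequalities for a random set whose elements are included independently.

- **Janson's inequality** [10, Theorem 2.14]. Consider a family of sets, and let $\nu$ be the expected number of them contained in the random set. Let $\Delta$ be the expected number of ordered intersecting pairs contained in it, including identical pairs. The probability that no set of the family is contained is at most $\exp(-\nu^2/(2\Delta))$.
- **Talagrand's inequality** [10, Theorem 2.29]. Suppose that changing one element changes $Z$ by at most $\omega$, and that whenever $Z\ge r$, the status of some $f$ elements forces $Z\ge r$. Then $\mathbb P(Z\le r-a)\,\mathbb P(Z\ge r)\le\exp(-a^2/(4f\omega^2))$ for $a\ge0$.

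**Independent arcs.** Let $H'$ contain each arc independently with probability $(1-K^{-1/3})p$. By a Chernoff bound, all its out-degrees are at most $K$, except with probability at most $ne^{-K^{1/3}/2}\le\xi/2$. Completing each out-neighborhood uniformly to size $K$ gives a coupling in which $H'\subseteq N_0$ outside this event.

**Routes.** A *route of order $0$* is an arc. A *route of order $s+1$* from $y$ to $z$ is a route of order $s$ from $y$ to some $v\in E_s(y)\cap E_s(z)$, followed by a route of order $s$ from $v$ to $z$. For $y\ne z$, the number of routes of order $s$ from $y$ to $z$ is $q_s(y,z)/p^{2^s}$. If one of them lies in $N_0$, then $(y,z)\in H_s$. A route is *simple* if its vertices are distinct.

A route of order $t+1$ has $L=2^{t+1}\le\log K$ arcs. Given distinct endpoints, choose its middle vertex, then the middle vertices of its halves, and so on. The middle vertex of a piece of order $s+1$ has at most $M_s$ choices. The product of all these bounds is $u_{t+1}/p^L$.

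If two specified positions carry the same vertex, the one chosen later has a single choice. So at most $L^2K^{-0.3}u_{t+1}/p^L$ of the routes are not simple.

In part (a), put $A=\{y\}$. In both parts, the expected number $\nu$ of simple routes of order $t+1$ from $x$ to $A$ in $H'$ satisfies
$$\nu\ge0.99\big(q_{t+1}(x,A)-K^{-0.2}|A|u_{t+1}\big).$$
Thus $\nu\ge u_{t+1}/3$ in part (a), and $\nu\ge3K$ in part (b).

**Overlaps.** Fix a simple route $\pi$. Give each simple route $\gamma$ the weight $p^{|\gamma\setminus\pi|}$, where routes are viewed as sets of arcs. This weight bounds $\mathbb P(\gamma\subseteq H'\mid\pi\subseteq H')$.

Let $\varphi_s(y,z)$ be the total weight of the simple routes of order $s$ from $y$ to $z$ that share an arc with $\pi$. Those sharing no arc have total weight at most $u_s$. The two halves of a simple route have no arc in common, so
$$\varphi_{s+1}(y,z)\le\sum_{v\in E_s(y)\cap E_s(z)}\Big(\varphi_s(y,v)\varphi_s(v,z)+u_s\varphi_s(y,v)+u_s\varphi_s(v,z)\Big).$$

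Put $\Gamma_s=(3\lambda)^{2^s}/3$. We claim that, for $s\le t$, any $M_s$ entries in one row or one column of $\varphi_s$ sum to at most $\Gamma_s$. For $s=0$ this holds because $\pi$ is simple. If it holds for $s$, then for every set $U$,
$$\sum_{z\in U}\varphi_{s+1}(y,z)\le\Gamma_s^2+2|U|u_s\Gamma_s,\tag{3}$$
and likewise for columns. For $s<t$ and $|U|\le M_{s+1}$, condition (1) gives $|U|u_s\le\Gamma_s$. The right side of (3) is then at most $3\Gamma_s^2=\Gamma_{s+1}$, which proves the claim. In particular, (3) holds for $s=t$, where $\Gamma_t\le K^{0.01}$.

**Part (a).** By (3), $\Delta\le3K^{0.02}\max\{1,u_t\}\,\nu$. Therefore
$$\frac{\nu^2}{2\Delta}\ge\frac{\min\{u_{t+1},M_tu_t\}}{18K^{0.02}}\ge K^{0.2}.$$
Janson's inequality shows that $H'$ contains a route from $x$ to $y$, except with probability at most $\xi/2$.

**Part (b).** Here we need routes with distinct endpoints. Let $\psi_s(y,z)$ be the total weight of the simple routes of order $s$ from $y$ to $z$ that are not contained in $\pi$. Then $\psi_0\le p$.

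Consider such a route of order $s+1$. Either neither half shares an arc with $\pi$, or one half shares an arc with $\pi$ and the other is not contained in $\pi$. Hence
$$\|\psi_{s+1}\|_\infty\le u_{s+1}+2\Gamma_s\|\psi_s\|_\infty .$$
Since $4\Gamma_s\le M_su_s$, induction gives $\|\psi_s\|_\infty\le2u_s$ for $s\le t+1$.

From now on, consider only simple routes of order $t+1$ from $x$ to $A$. Condition on one such route $\pi$ lying in $H'$. The expected number of other routes in $H'$ with the same endpoint is at most $2K^{-1/4}$. Since $|A|u_t\le K^{0.04}$, inequality (3) bounds the expected number sharing an arc with $\pi$ by $K^{0.06}$.

By Markov's inequality, with conditional probability at least $0.9$, no other route in $H'$ has the endpoint of $\pi$, and at most $\omega=K^{0.2}$ routes in $H'$ share an arc with $\pi$.

Let $Z$ be the largest size of a family of routes in $H'$ that have distinct endpoints and use each arc at most $\omega$ times. The routes with the two properties just described form such a family, so $\mathbb EZ\ge2.7K$. As $Z\le n$, it follows that $\mathbb P(Z\ge2K)\ge1/n$.

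One arc changes $Z$ by at most $\omega$, and the event $Z\ge2K$ is forced by at most $2KL$ arcs. Talagrand's inequality gives
$$\mathbb P(Z\le K)\le n\exp\big(-K^{0.6}/(8L)\big)\le\xi/2 .$$
Finally, $|H_{t+1}(x)\cap A|\ge Z$ whenever $H'\subseteq N_0$. ∎

## C Proof of Theorem 2

**Parameters.** Let $\beta>0$ be a small absolute constant. Let $T\ge2$ now denote the least integer with $(2\beta)^{2^{T-2}-1}\le K^{-1/2}$. Then $2^T\le8+4\log K/\log(1/(2\beta))$. We can therefore fix $\beta\le10^{-5}$ so that, for large $K$,
$$12^{2^T}\le K^{0.01},\qquad T\le\log\log K-3\le\tau-3 .$$

Put $f_1=h_1=(n-2)p^2$. For $t=1,\dots,T$, define the sizes of a relay $R_t$, a decoy $D_t$ and a shell $S_t$ by
$$|R_t|=\Big\lfloor\frac K{16f_t}\Big\rfloor,\qquad|D_t|=80|R_t|,\qquad|S_t|=\lceil\beta|R_t|\rceil,$$
and set
$$h_{t+1}=|S_t|h_t^2,\qquad f_{t+1}=h_{t+1}+|R_t|f_t^2 .$$
Induction gives, for $t\le T$,
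$$h_t\le f_t\le K^{t+1}/n\le K^{-2},\qquad Kf_t/17\le f_{t+1}\le Kf_t/8 .$$
Moreover $h_{t+1}/f_{t+1}\le2\beta(h_t/f_t)^2$, so the choice of $T$ gives
$$h_{T-1}\le K^{-1/2}f_{T-1}.\tag{4}$$

Take all these sets disjoint, and add a further point $x^*$. Starting from $V_{T+1}=S_{T+1}=\{x^*\}$ and $F_{T+1}=\emptyset$, define for $t=T,\dots,1$
$$W_t=V_{t+1}\cup S_t,\qquad V_t=W_t\cup R_t\cup D_t,\qquad F_t=V_t\setminus S_t .$$
Downward induction gives $|V_{t+1}|\le90/f_t$, then $|W_t|\le|R_t|$, and then $|V_t|\le82|R_t|$. In particular $|V_1|\le n/2$. Add points to obtain a set $X=W_0$ of size $n$.

**The metric.** We arrange subsets of $X$ in a tree with root $X$.

- For $0\le t\le T$, join $W_t$ to $V_{t+1}$ by a chain $W_t=U_0\supset\dots\supset U_j=V_{t+1}$ whose consecutive size ratios lie in $[2,4]$. This is possible because $|W_t|\ge2|V_{t+1}|$. For $i<j$, the children of $U_i$ are $U_{i+1}$ and $U_i\setminus U_{i+1}$.
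- For $1\le t\le T$, the children of $V_t$ are $W_t$, $R_t$ and $D_t$.
- Every other node is split as evenly as possible into two, until singletons are reached.

Each node has at least a fraction $\beta/82$ of the points of its parent.

If the smallest node containing distinct points $x,y$ has depth $i$, put $\rho(x,y)=4^{-i}(1+\epsilon\,\sigma(x,y))$. Here $\sigma=0$ unless that node is one of $V_1,\dots,V_T$. At the node $V_t$, we put

- $\sigma=0$ between $R_t$ and $F_{t+1}$;
- $\sigma=1$ between $D_t$ and $W_t\cup R_t$;
- $\sigma=2$ between $R_t$ and $W_t\setminus F_{t+1}$.

For $\epsilon=0$ these distances are Euclidean. Indeed, assign mutually orthogonal vectors to the nodes $U\ne X$, of squared length $(\operatorname{diam}(P)^2-\operatorname{diam}(U)^2)/2$, where $P$ is the parent of $U$. Map each point to the sum of the vectors of the nodes containing it. The images are affinely independent, so the distances remain Euclidean for small $\epsilon>0$. Fix such an $\epsilon<1/2$.

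To bound the expansion, let $U$ be the largest node with $x\in U\subseteq B(x,r)$. If $U\neq X$, let its parent $P$ have depth $i$. Then $r<2\cdot4^{-i}$, and so $B(x,2r)\subseteq P$. The expansion constant is therefore at most $c_0=82/\beta$.

**The filtered process.** Let $H_0=N_0$ and let $E_0$ be complete. For $1\le t<T$, let $E_t$ consist of all pairs of distinct points between $V_{t+1}$ and $W_t$, and all pairs between $F_{t+1}$ and $R_t$.

For distinct $x,y\in V_t$, put $\kappa_t(x,y)=f_t$ if both points lie in $F_t$, and $\kappa_t(x,y)=h_t$ otherwise. Keeping only the middle vertices in $S_t\cup R_t$ shows by induction that $q_t\ge\kappa_t$ on $V_t$.

We apply Lemma 2 with $M_0=n$, $M_t=2|R_t|$ and $\lambda=4$. Since $u_1\le2f_1$ and $u_{t+1}/f_{t+1}\le2(u_t/f_t)^2$, we have
$$f_t\le u_t\le2^{2^t-1}f_t .$$
It follows that $M_{t+1}u_t\le4^{2^t}$ and $M_tu_t\ge K/9$, and both bounds also hold for $t=0$. Further, $|D_t|u_t\le K^{1.02}$, $\;u_t\le K^{-1/4}$ and $(|D_t|-1)f_t\ge4K$. By Lemma 2(b), except with probability at most $nT\xi$,
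$$|H_t(x)\cap D_t|\ge K\qquad\text{for all }1\le t\le T,\ x\in F_t.\tag{5}$$

For Lemma 1, let $\delta_t=7^tK^{-0.6}\le K^{-1/2}$ and $w_0=p$. For $t\ge1$, put $w_t=\kappa_t+\delta_tf_t$ on pairs in $V_t$, and $w_t=10f_t$ on all other pairs. The hypothesis of Lemma 1 is immediate for $t=0$. For $t\ge1$ and pairs in $V_{t+1}$,
$$\begin{aligned}\mathcal S_tw_t+K^{1/3}\|w_t\|_\infty&\le\kappa_{t+1}+3\delta_t\big(|S_t|+|R_t|\big)f_t^2+4|V_{t+1}|f_t^2+10K^{1/3}f_t\\&\le\kappa_{t+1}+(6\delta_t+K^{-0.6})f_{t+1}\ \le\ w_{t+1}.\end{aligned}$$
For the other pairs, the left side is at most $8|R_t|f_t^2+10K^{1/3}f_t\le10f_{t+1}$.

Every $x\in V_t$ has $w_t(x,W_t\cup R_t)\le4|R_t|f_t\le K/4$. By Lemma 1(b), except with probability at most $nT\xi$,
$$|H_t(x)\cap(W_t\cup R_t)|<K\qquad\text{for all }1\le t\le T,\ x\in V_t.\tag{6}$$

**The algorithm follows the filter.** Assume (5) and (6). We claim that $C_t$ and $H_t$ have the same arcs inside $V_t$, for $1\le t\le T$. This is clear for $t=1$. Suppose it holds for some $t$. The order of the distances, together with (5) and (6), describes the lists after round $t$.

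- A point of $F_{t+1}$ keeps all its candidates in $W_t\cup R_t$ and fills its list from $D_t$.
- A point of $S_{t+1}$ keeps all its candidates in $W_t$ and fills its list from $D_t$.
- A point of $S_t$ keeps all its candidates in $W_t$.
- A point of $R_t$ keeps all its candidates in $R_t\cup F_{t+1}$ and fills its list from $D_t$.
- A point of $D_t$ has its whole list in $D_t$.

If $t<T$, the paths of length one or two in $N_t$ between distinct points of $V_{t+1}$ are therefore exactly those in $H_t\cap E_t$. This proves the claim for $t+1$.

**The point $x^*$ is trapped.** Write $f=f_{T-1}$, and fix $y\in S_T$. Since $y\notin F_T$, an arc $(x^*,y)$ of $H_T$ either lies in $H_{T-1}$ or comes from a middle vertex in $W_{T-1}=V_T\cup S_{T-1}$. By Lemma 1(a) and (4), its probability is at most
$$2f+|V_T|(2f)^2+|S_{T-1}|\,(2K^{-1/2}f)^2\le363f .$$
Since $|S_T|\le2\beta|R_T|\le3\beta/f$, the probability that $H_T(x^*)$ meets $S_T$ is at most $1089\beta\le0.02$.

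So, with probability at least $0.98-2nT\xi\ge0.9$, all points of $D_T\cup\{x^*\}$ have their lists inside $D_T$ after round $T$. Forward descent preserves this property in every later round.

The set $S_T$ has more than $K$ points, and they are the points nearest to $x^*$. None of them can have been in the list of $x^*$ before round $T$ either, because lists only improve. ∎
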